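# A SHARP MORSE–SARD THEOREM FOR APPROXIMATE EFFICIENT SETS OF SMOOTH MULTIOBJECTIVE OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $\varepsilon$-efficient sets of a problem with $m$ objectives on a compact $n$-dimensional manifold with corners, under no convexity or generalized convexity assumption. Put $\kappa=n+(n-1)\min\{m-1,n\}$. Firstly, we prove a Morse–Sard theorem for the gap function of the problem when the objectives are of class $C^\kappa$. Secondly, we deduce that, for almost every $\varepsilon>0$, the approximate efficient and minimal sets of such a problem have finitely many components, all arcwise connected, and the $\varepsilon$-weakly efficient set is a manifold with boundary whose topological type is stable under $C^1$-small errors in the objectives. Finally, for all $n\ge2$ and $m\ge 1$, we show that stability can fail on a whole interval of tolerances in every Hölder class below $C^\kappa$. If moreover $m=2$ or $m\ge2n$, then so can finiteness of the number of components.

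**Keywords.** Approximate efficient sets; Connectedness; Morse–Sard theorem; Scalarization method; Topological stability.

**2020 Mathematics Subject Classification.** 90C29, 90C31, 58K05.

## 1. Introduction

The components of a solution set tell a decision maker which optimal alternatives can be deformed into one another without losing optimality. In practice, solutions are computed up to a tolerance and from inexact data. One therefore wants to understand the components of approximate solution sets, and to know whether they survive small errors.

We first recall some earlier results. Connectedness of efficient or weakly efficient sets was proved by Warburton [2] and Benoist [3] for quasiconvex-type objectives, and by Gong [4] for convex problems in normed spaces. More recent work treats strongly convex problems [5], unbounded convex polynomial problems [6] and sublevel sets of invex functions [7]. Anh et al. [1] obtained connectedness of approximate efficient and minimal sets on nonconvex domains by means of the Gerstewitz function, for naturally quasiconnected and quasiarcwise connected cone-convex objectives.

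Each of these results keeps some form of convexity. Without it, an approximate efficient set can have infinitely many components even for $C^\infty$ data (Example 4.1). We show that this behavior is confined to a null set of tolerances, and we determine the smoothness needed for topological stability. Consider $m$ objectives on a compact $n$-dimensional manifold with corners, and set

$$\nu:=\min\{m-1,n\},\qquad \kappa:=n+(n-1)\nu. \tag{1.1}$$

Thus $\kappa=n$ for one objective, $\kappa=2n-1$ for two, and $\kappa=n^2$ whenever $m>n$. Our results are the following.

- If the objectives are $C^\kappa$, then almost every tolerance is topologically stable, and the four approximate solution sets of [1] have finitely many components, all arcwise connected (Corollary 4.1).
- If $n\ge2$ and $\kappa-1<s<\kappa$, then some $C^s$ problem has an interval of unstable tolerances (Theorem 5.1).
- If moreover $m=2$ or $m\ge2n$, then some $C^s$ problem has infinitely many components in its $\varepsilon$-efficient set for every $\varepsilon$ in an interval (Theorem 5.2).

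The first result also covers polyhedral ordering cones with $m$ facets. It is false for general closed convex cones (Example 5.1).

For $m=1$, the exponent $n$ goes back to Morse [8] and Whitney [9]. For semialgebraic data, Hardt's theorem [10] shows that the topological type changes at only finitely many tolerances. The closest earlier works are the Sard theorems for distance functions [11, 12, 13] and those of Barbet, Dambrine, Daniilidis and Rifford [14]. The latter paper treats continuous selections of smooth mappings, with an application to Pareto optimization. It also treats minima of smooth families on $\mathbb R^n$ indexed by a compact $\ell$-manifold, using $n+\ell(n+1)$ derivatives.

The function that governs approximate efficiency is a maximum of minima, so it is of neither type. From [13, 14] we take the idea of treating several optimizers as additional variables. The exponent (1.1) comes from choosing these optimizers minimally and handling the borderline configurations by separate arguments.

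## 2. Preliminaries

Let $\mathscr X$ be a compact $C^\infty$ manifold with corners of dimension $n\ge1$. For instance, $\mathscr X$ may be a compact set defined by smooth constraints satisfying the linear independence constraint qualification.

The points with exactly $j$ vanishing coordinates in a chart modeled on $[0,\infty)^n$ form a manifold of dimension $n-j$, called a *stratum*. We write $T_x$ for the tangent space at $x$ of the stratum through $x$. In a chart around $x$,

$$T_x\subset T_{x'}\quad\text{for all }x'\text{ near }x. \tag{2.1}$$

For noninteger $s$, the symbol $C^s$ denotes the usual Hölder class. A subset of $\mathbb R$ is *null* if it has Lebesgue measure zero.

For $f\in C^1(\mathscr X,\mathbb R^m)$ and $e=(1,\dots,1)$, we consider the problem

$$\text{(VOP)}\qquad \min f(x)\quad\text{subject to }x\in\mathscr X.$$

**Definition 2.1.** [1, Definitions 4.1 and 4.2] Let $\varepsilon>0$ and $x\in\mathscr X$. We write

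(a) $x\in\operatorname{Eff}(f,\varepsilon)$ if no $z\in\mathscr X$ satisfies $f(x)-f(z)-\varepsilon e\in\mathbb R^m_+\setminus\{0\}$;

(b) $x\in\operatorname{WEff}(f,\varepsilon)$ if no $z\in\mathscr X$ satisfies $f(x)-f(z)-\varepsilon e\in\operatorname{int}\mathbb R^m_+$.

The images of these sets under $f$ are denoted by $\operatorname{Min}(f,\varepsilon)$ and $\operatorname{WMin}(f,\varepsilon)$.

**Remark 2.1.** Suppose that the order is given by a pointed polyhedral cone $\{y:\ell_1(y)\ge0,\dots,\ell_m(y)\ge0\}$ with an interior direction $e$. Normalizing $\ell_j(e)=1$ and replacing $f$ by $(\ell_j\circ f)_j$ reduces the problem to (VOP).

**Definition 2.2.** A tolerance $\varepsilon>0$ is *stable* for $f$ if $\operatorname{WEff}(f',\varepsilon')$ is homeomorphic to $\operatorname{WEff}(f,\varepsilon)$ for all $(f',\varepsilon')$ in some neighborhood of $(f,\varepsilon)$ in $C^1(\mathscr X,\mathbb R^m)\times(0,\infty)$.

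This is the analogue of the stability of feasible sets studied in [15]. The stable tolerances form an open set.

**Lemma 2.1.** [16, 3.4.3] *Let $W$ be a second countable $C^k$ manifold with $k\ge\max\{1,\dim W\}$, and let $F:W\to\mathbb R^p$ be $C^k$. Then $F(\{w:dF(w)=0\})$ has zero one-dimensional Hausdorff measure.*

**Lemma 2.2.** *Let $W$ be a second countable smooth manifold, let $F:W\to\mathbb R^p$ be $C^k$ with $k\ge1$, and let $e=(1,\dots,1)\in\mathbb R^p$. The numbers $\varepsilon$ for which some $w\in W$ satisfies*

$$F(w)=\varepsilon e,\qquad e\notin\operatorname{im}dF(w),\qquad \dim\ker dF(w)\le k$$

*form a null set.*

*Proof.* Let $A_j$ be the set of such points $w$ at which $dF$ has rank $j$, and fix $w_0\in A_j$. Choose a linear map $P:\mathbb R^p\to\mathbb R^j$ that annihilates $e$ and is injective on $\operatorname{im}dF(w_0)$.

Near $w_0$, the set $W'=\{PF=0\}$ is a $C^k$ manifold of dimension $\dim W-j\le k$ containing $A_j$. For $w\in A_j$ near $w_0$, the space $\ker dF(w)$ is contained in $T_wW'$ and has the same dimension. Hence $F|_{W'}$ has zero differential at $w$, and Lemma 2.1 applies. Countably many such neighborhoods cover $A_j$. □

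For a Lipschitz function $h:\mathbb R^p\to\mathbb R$, let $\partial h(x)$ be the Fréchet subdifferential, that is, the convex set of vectors $a$ with

$$h(x')\ge h(x)+\langle a,x'-x\rangle-o(|x'-x|).$$

Since $h$ is Lipschitz, it is enough to check this inequality along rays from $x$. The covering argument in the next proof is familiar from convex analysis [17].

**Lemma 2.3.** *Let $h:\mathbb R^p\to\mathbb R$ be Lipschitz. Then:*

(a) *the set of $x$ with $\dim\partial h(x)=p$ is countable;*

(b) *the set $B=\{x:\dim\partial h(x)\ge p-1,\ 0\in\operatorname{aff}\partial h(x)\}$ has null image under $h$.*

*Proof.* The case $p=0$ is trivial, so let $p\ge1$.

(a) Choose a rational vector $a\in\operatorname{int}\partial h(x)$. Then $x$ is a strict local minimizer of $h-\langle a,\cdot\rangle$, and a function has only countably many strict local minimizers.

(b) Let $x\in B$. After permuting coordinates, write $x=(t,u)\in\mathbb R\times\mathbb R^{p-1}$ so that the projection of $\partial h(x)$ to $\mathbb R^{p-1}$ has a rational interior point $a$. For some integer $j\ge1$,

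$$h(t,u')-h(t,u)-\langle a,u'-u\rangle\ge |u'-u|/j\quad\text{whenever }|u'-u|\le1/j.$$

Suppose that $(t,u)$ and $(t',u')$ both have this property with the same $a,j$, and that $|u-u'|\le1/j$. Adding the two inequalities gives $|u-u'|\le j\operatorname{Lip}(h)|t-t'|$. Therefore $B$ is covered by countably many Lipschitz curves $\gamma:\mathbb R\to\mathbb R^p$.

For almost every $t$, both $\gamma$ and $h\circ\gamma$ are differentiable at $t$. If also $\gamma(t)\in B$, the subgradient inequality on both sides of $t$ gives $(h\circ\gamma)'(t)=\langle a,\gamma'(t)\rangle$ for every $a\in\partial h(\gamma(t))$. This identity passes to affine combinations, so $(h\circ\gamma)'(t)=0$. As $h\circ\gamma$ is Lipschitz, it maps $\gamma^{-1}(B)$ to a null set. □

## 3. A Nonlinear Gap Function

For (VOP), the scalarization function of [1] is $\xi(z,x)=\max_l\,(f_l(z)-f_l(x))$. We put

$$G(y):=\max_{z\in\mathscr X}\min_{l}\,(y_l-f_l(z)),\qquad g(x):=G(f(x))=-\min_{z\in\mathscr X}\xi(z,x).$$

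The function $g$ is a well-known merit function; see [18]. The function $G$ is $1$-Lipschitz for the maximum norm, and $G(y+te)=G(y)+t$. Definition 2.1 gives

$$\{g<\varepsilon\}\subset\operatorname{Eff}(f,\varepsilon)\subset\operatorname{WEff}(f,\varepsilon)=\{g\le\varepsilon\}. \tag{3.1}$$

Let $Z(x)$ be the set of minimizers of $\xi(\cdot,x)$. For $z\in Z(x)$, define

$$\begin{aligned}
I(x,z)&:=\{l: f_l(x)-f_l(z)=g(x)\},\\
N(x,z)&:=\{\lambda\in\mathbb R^m:\operatorname{supp}\lambda\subset I(x,z),\ \langle\lambda,df(z)u\rangle=0\text{ for all }u\in T_z\},\\
M(x,z)&:=\{\lambda\in N(x,z):\lambda\ge0,\ \langle\lambda,e\rangle=1\}.
\end{aligned}$$

Finally, let $\Lambda(x):=\operatorname{conv}\bigcup_{z\in Z(x)}M(x,z)$. We write $g_f$ and $\Lambda_f$ when $f$ varies.

**Definition 3.1.** A point $x$ is *critical* if $\langle\mu,df(x)\,\cdot\rangle$ vanishes on $T_x$ for some $\mu\in\Lambda(x)$. The set of values of $g$ at critical points is denoted by $\Sigma(f)$.

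The following estimate is of the type given by Gauvin and Dubeau [19].

**Lemma 3.1.** *For $z\in Z(x)$, the set $M(x,z)$ is nonempty, and*

$$\liminf_{t\downarrow0}\frac{G(f(x)+th)-G(f(x))}{t}\ge\min_{\lambda\in M(x,z)}\langle\lambda,h\rangle,\qquad\forall h\in\mathbb R^m.$$

*Proof.* Move $z$ in its stratum with velocity $u\in T_z$. This shows that the left side is at least $\min_{l\in I(x,z)}(h_l-df_l(z)u)$. The supremum of this expression over $u$ is finite because $G$ is Lipschitz. By linear programming duality, $M(x,z)\ne\emptyset$ and the supremum equals the right side. □

**Lemma 3.2.** *Suppose that $f^j\to f$ in $C^1$, $x_j\to x$ and $\mu_j\to\mu$, where $\mu_j\in\Lambda_{f^j}(x_j)$. Then $\mu\in\Lambda_f(x)$. Consequently, $\Lambda(x)$ and $\Sigma(f)$ are compact.*

*Proof.* By Carathéodory's theorem and passage to subsequences, we may assume that $\mu_j$ is a multiplier of a single minimizer $z_j$, and that $z_j\to z$. Then $z\in Z(x)$. An index in the support of $\mu$ is active for all large $j$, and hence belongs to $I(x,z)$. By (2.1), $\langle\mu,df(z)\,\cdot\rangle$ vanishes on $T_z$. Thus $\mu\in M(x,z)$. Applying (2.1) at $x$ shows that the critical points form a closed set. □

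We now prove the Morse–Sard theorem on which the next section rests.

**Theorem 3.1.** *If $f$ is of class $C^\kappa$, then $\Sigma(f)$ is null.*

*Proof.* Let $x$ be critical and $\varepsilon=g(x)$. We show in three steps that $\varepsilon$ belongs to one of countably many null sets depending only on $f$.

**Step 1.** *A minimal family of minimizers.*

Define $L:\mathbb R^m\to T_x^*\times\mathbb R$ by

$$L\lambda:=\big(\langle\lambda,df(x)\,\cdot\rangle|_{T_x},\ \langle\lambda,e\rangle\big).$$

Since $x$ is critical, there are $z_1,\dots,z_q\in Z(x)$ such that

$$(0,1)\in V:=V_1+\dots+V_q,\qquad V_i:=L(N(x,z_i)).$$

Choose $q$ as small as possible, and put $r=\dim V$. No $V_i$ lies in the sum of the others, so $r\ge\dim V_i+q-1$ for each $i$. Hence

$$1\le q\le r\le\min\{m,n+1\}=\nu+1.$$

Moreover, if $q=r$, then $V_1,\dots,V_q$ are linearly independent lines.

**Step 2.** *An auxiliary smooth system.*

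Write $I_i=I(x,z_i)$ and $N_i=N(x,z_i)$. Let $\rho_i$ be the rank of $(df_l(z_i))_{l\in I_i}$ on $T_{z_i}$. On the product of the strata through $x,z_1,\dots,z_q$, define

$$F(x',z_1',\dots,z_q'):=\big(f_l(x')-f_l(z_i')\big)_{1\le i\le q,\ l\in I_i}.$$

Only finitely many maps $F$ arise in this way. At $w=(x,z_1,\dots,z_q)$ we have $F(w)=\varepsilon e$.

Choose $\lambda_i\in N_i$ with $\sum_iL\lambda_i=(0,1)$. The vector $(\lambda_1,\dots,\lambda_q)$ annihilates $\operatorname{im}dF(w)$, and its entries sum to one. Thus $e\notin\operatorname{im}dF(w)$.

If $(u,u_1,\dots,u_q)\in\ker dF(w)$, then

$$\langle\lambda,df(x)u\rangle=\langle\lambda,df(z_i)u_i\rangle=0,\qquad\forall\lambda\in N_i.$$

So $u$ is annihilated by the projection of $V$ to $T_x^*$, which has dimension $r-1$. For fixed $u$, each $u_i$ ranges over an affine space of dimension at most $n-\rho_i$. Therefore

$$\dim\ker dF(w)\le n-r+1+qn-\sum_i\rho_i. \tag{3.2}$$

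If $q\le r-1$, the right side is at most $n+(r-1)(n-1)\le\kappa$.

If $q=r$, it equals $n+1+r(n-1)-\sum_i\rho_i$. This is at most $\kappa$ when $r\le\nu-1$, since then $n\ge\nu\ge2$. It is also at most $\kappa$ when $r=\nu$ and some $\rho_i>0$. Lemma 2.2 settles all these cases.

**Step 3.** *The remaining configurations.*

Now $q=r\in\{\nu,\nu+1\}$, and the $V_i$ are independent lines.

*Case 1: $\nu=n$.* The map $L$ takes a single value $(a_i,1)$ on $M(x,z_i)$. By Lemma 3.1, $a_i$ is a subgradient at $x$ of the restriction of $g$ to the stratum of $x$. The vectors $a_1,\dots,a_r$ are affinely independent. Their affine hull contains $0$, because $(0,1)\in V$. Since $r-1\ge n-1$, Lemma 2.3(b), applied in countably many charts of the strata, places $\varepsilon$ in a null set.

*Case 2: $\nu=m-1<n$ and $r=m$.* Then $L$ is injective. Hence $M(x,z_i)=\{\lambda_i\}$ with $\lambda_1,\dots,\lambda_m$ linearly independent. By Lemma 3.1, they are subgradients of $G$ at $f(x)$, and therefore at $y'=f(x)-f_m(x)e$.

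The restriction of $G$ to $\{y_m=0\}$ thus has a subdifferential of dimension $m-1$ at $y'$. By Lemma 2.3(a), $y'$ lies in a fixed countable set. So does

$$y:=y'-G(y')e=f(x)-\varepsilon e.$$

For each such $y$, apply Lemma 2.2 to $f-y$ on the stratum of $x$. This is allowed because $n\le\kappa$, and $e\notin df(x)T_x$ by criticality.

*Case 3: $\nu=m-1<n$, $r=m-1$, and all $\rho_i=0$.* Here $N_i$ consists of all vectors supported in $I_i$. The map $L$ does not vanish on any coordinate vector, and the $V_i$ are independent. Hence $I_1,\dots,I_{m-1}$ are pairwise disjoint. Either one of them is a singleton, or $m=2$ and $I_1=\{1,2\}$.

If $I_i=\{l\}$, then $z_i$ is a local minimizer of $f_l$. So $c=f_l(z_i)$ belongs to the countable set of local minimum values of $f_l$. In the definition of $F$, delete the variable $z_i'$ and replace $f_l(z_i')$ by $c$. This produces countably many maps. The argument of Step 2 applies to them and bounds the kernel dimension by $\kappa+1-n\le\kappa$. Lemma 2.2 applies again.

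If $m=2$ and $I_1=\{1,2\}$, then $L(\mathbb R^2)=V=\mathbb R(0,1)$, so $df(x)$ vanishes on $T_x$. By Lemma 2.1, the values of $f$ at all such points form a set of zero one-dimensional Hausdorff measure. Its image under the Lipschitz function $G$ is null and contains $\varepsilon$. □

## 4. Connectedness and Stability Properties of Approximate Efficient and Minimal Sets

We next describe the solution sets at a noncritical tolerance, using the usual flow argument of Morse theory.

**Theorem 4.1.** *Let $f$ be of class $C^1$ and $\varepsilon\in(0,\infty)\setminus\Sigma(f)$. Then:*

(a) *$\varepsilon$ is stable, and the homeomorphisms in Definition 2.2 can be chosen to extend to homeomorphisms of $\mathscr X$;*

(b) *$\operatorname{WEff}(f,\varepsilon)$ is a compact topological $n$-manifold with possibly empty boundary;*

(c) *$\operatorname{Eff}(f,\varepsilon)$ is dense in $\operatorname{WEff}(f,\varepsilon)$, and the inclusion is a homotopy equivalence;*

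(d) *each of $\operatorname{Eff}(f,\varepsilon)$, $\operatorname{WEff}(f,\varepsilon)$, $\operatorname{Min}(f,\varepsilon)$ and $\operatorname{WMin}(f,\varepsilon)$ has finitely many components, all arcwise connected.*

*Proof.* Put $\Gamma=\{g=\varepsilon\}$.

**Step 1.** *A flow across $\Gamma$.*

For $x\in\Gamma$, separation gives $u\in T_x$ with $\langle\mu,df(x)u\rangle>0$ for all $\mu\in\Lambda(x)$. Extend $u$ as a constant field in a chart. Near $x$, this field is tangent to all strata by (2.1), and it satisfies the same inequality by Lemma 3.2. A partition of unity yields a smooth field $v$ on $\mathscr X$ that is tangent to all strata and satisfies the inequality on $\Gamma$. Its flow $\phi_t$ is complete.

By Lemma 3.2 and compactness, there are $c,\eta>0$ such that, for all $f'$ sufficiently $C^1$-close to $f$,

$$\langle\mu,df'(x)v(x)\rangle\ge c\quad\text{whenever }|g(x)-\varepsilon|\le\eta,\ \mu\in\Lambda_{f'}(x).$$

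By Lemma 3.1, $g_{f'}$ increases at rate at least $c$ along trajectories in the band $\{|g-\varepsilon|\le\eta\}$. In particular, a trajectory meets $\Gamma$ at most once, with $g<\varepsilon$ before the meeting and $g>\varepsilon$ after it.

Choose $0<\theta\le\eta/c$ so that $\phi_t(\Gamma)$ stays in the band for $|t|\le\theta$. Then $(x,t)\mapsto\phi_t(x)$ embeds $\Gamma\times[-\theta,\theta]$ as a collar containing $\{|g-\varepsilon|\le c\theta\}$. The part with $|t|<\theta$ is open, because a change of sign of $g-\varepsilon$ persists on nearby trajectories.

**Step 2.** *Proof of* (a) *and* (b).

For $(f',\varepsilon')$ close to $(f,\varepsilon)$, the functions $g_{f'}-\varepsilon'$ and $g-\varepsilon$ differ by less than $c\theta$. They therefore have the same sign outside the open collar. On the collar segment through $x\in\Gamma$, the first function is strictly increasing and has a unique zero $t(x)\in(-\theta,\theta)$, which depends continuously on $x$.

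Reparametrize each segment piecewise linearly, fixing $\pm\theta$ and sending $0$ to $t(x)$, and extend by the identity. By (3.1), this proves (a).

Near a point of $\Gamma$, a flow box identifies $\mathscr X$ with the product of an $(n-1)$-manifold with corners and an interval. In this box, $\{g\le\varepsilon\}$ is the region below the graph of a continuous function. This proves (b).

**Step 3.** *Proof of* (c) *and* (d).

For $t>0$, the map $\phi_{-t}$ sends $\{g\le\varepsilon\}$ into $\{g<\varepsilon\}$. Together with (3.1), this gives (c).

By (b), $\operatorname{WEff}(f,\varepsilon)$ has finitely many components $W_i$, each compact and arcwise connected. The same flow shows that $E_i=W_i\cap\operatorname{Eff}(f,\varepsilon)$ is arcwise connected. Since membership in $\operatorname{Eff}(f,\varepsilon)$ depends only on the value of $f$,

$$f(E_i)=f(W_i)\cap\operatorname{Min}(f,\varepsilon).$$

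Each of the four sets is thus a finite union of relatively closed, arcwise connected subsets. This implies (d). □

Combining Theorems 3.1 and 4.1 with Lemma 3.2, we obtain our main result.

**Corollary 4.1.** *Assume that*

(i) *$\mathscr X$ is a compact $n$-dimensional smooth manifold with corners;*

(ii) *$f:\mathscr X\to\mathbb R^m$ is of class $C^\kappa$, where $\kappa=n+(n-1)\min\{m-1,n\}$.*

*Then all conclusions of Theorem 4.1 hold for every $\varepsilon>0$ outside a compact null set. On each interval of positive tolerances avoiding this set, the homeomorphism type of $\operatorname{WEff}(f,\varepsilon)$ and the homotopy type of $\operatorname{Eff}(f,\varepsilon)$ are constant.*

**Example 4.1.** Exceptional tolerances cannot be avoided. Fix $\varepsilon>0$, a closed coordinate ball $B$ in the interior of $\mathscr X$, and a compact set $K$ disjoint from $B$. Choose a $C^\infty$ function $h$ that vanishes exactly on $K\cup\partial B$, is negative exactly on $\operatorname{int}B$, and has minimum $-\varepsilon$. For $f=he$ we get

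$$\operatorname{Eff}(f,\varepsilon)=\operatorname{WEff}(f,\varepsilon)=B\cup K.$$

Here $K$ may be a Cantor set.

## 5. Sharpness of the Smoothness Condition

The examples use sums of Cantor sets of critical values, as in Grinberg's version [20] of Whitney's example [9].

Fix an integer $k\ge2$ and $s\in(k-1,k)$. Put $b=2^k$ and $\vartheta=b^{-1/s}<1/2$. Let $E\subset[0,1]$ be the Cantor set obtained by repeatedly keeping the two end intervals of relative length $\vartheta$. For $t\in E$ with address $(\omega_j)\in\{0,1\}^{\mathbb N}$, set

$$\chi(t):=\sum_{j\ge1}\omega_jb^{-j},\qquad\beta(t):=0.$$

A gap $(t_0,t_1)$ of generation $j$ has length $(1-2\vartheta)\vartheta^{j-1}$, and

$$\Delta_j:=\chi(t_1)-\chi(t_0)=b^{-j}\,\frac{b-2}{b-1}\ge\frac{b^{-j}}2.$$

Take a $C^\infty$ function $S$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, increases strictly in between, and has $S(1/2)=1/2$. On the gap, define

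$$\chi:=\chi(t_0)+\Delta_jS,\qquad\beta:=2\Delta_jS(1-S),$$

where $S$ is evaluated at $(t-t_0)/(t_1-t_0)$. Extend both functions by constants outside $[0,1]$, and put $\psi=\chi+\beta$.

**Lemma 5.1.** *The functions $\chi$ and $\beta$ are of class $C^s$, and:*

(a) *$\operatorname{dist}(\chi(t),\chi(E))\le\beta(t)$ for all $t$;*

(b) *$\beta\ge b^{-j}/4$ at the midpoint of a gap of generation $j$;*

(c) *the right endpoints of gaps, which are dense in $E$, are strict local minimizers of $\psi$;*

(d) *for every choice of signs, $\sum_{l=1}^k\pm2^{l-1}\chi(E)$ is an interval of length one.*

*Proof.* On a gap of generation $j$, the derivatives of order $i\ge1$ of both functions are $O(\vartheta^{j(s-i)})$ and vanish at the endpoints. Also $|\chi(t)-\chi(t')|=O(|t-t'|^s)$ on $E$. Hence both functions are $C^s$, with derivatives of orders $1,\dots,k-1$ vanishing on $E$.

Statement (a) follows from $2S(1-S)\ge\min\{S,1-S\}$, and (b) is immediate. For (c), note that $\chi$ increases strictly on $[0,1]$, and that $\psi-\psi(t_1)=\Delta_j(1-S)(2S-1)$ on the gap.

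With positive signs, the sum in (d) consists of all base-$b$ expansions, so it is $[0,1]$. Changing a sign only translates the sum, because $-\chi(E)$ is a translate of $\chi(E)$. □

**Lemma 5.2.** *Let $F^1,\dots,F^r:\mathbb R^n\to\mathbb R^m$ be $C^s$, and let $Q$ be a closed cube centered at $0$. There are disjoint smooth copies $Q_i$ of $Q$ in the interior of $\mathscr X$ and $f\in C^s(\mathscr X,\mathbb R^m)$ such that $f=F^i$ on $Q_i$ and*

$$f(\mathscr X)\subset\bigcup_iF^i(2Q)+\mathbb R^m_+.$$

*Proof.* Embed disjoint copies of $2Q$. Use cutoff functions to interpolate between each $F^i$ and a constant vector dominating all the sets $F^i(2Q)$. □

**Lemma 5.3.** *If $\operatorname{WEff}(f',\varepsilon)$ has an isolated point for maps $f'$ arbitrarily $C^1$-close to $f$, then $\varepsilon$ is not stable for $f$.*

*Proof.* Otherwise, for one such $f'$, the set $\{g_{f'}\le\varepsilon'\}$ would have an isolated point for every $\varepsilon'$ near $\varepsilon$. Such a point is a strict local minimizer of $g_{f'}$ with value $\varepsilon'$. There are only countably many strict local minimizers, a contradiction. □

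**Theorem 5.1.** *Let $n\ge2$, $m\ge1$ and $s\in(\kappa-1,\kappa)$. On every compact $n$-manifold with corners $\mathscr X$, there is $f\in C^s(\mathscr X,\mathbb R^m)$ for which all tolerances in some nondegenerate interval are unstable.*

*Proof.* Repeating an objective does not change the solution sets, so we may assume $m=\nu+1$. Use the preceding functions with $k=\kappa=\nu n+(n-\nu)$.

**Step 1.** *Construction of $f$.*

Put $\mu_i=2^{n(i-1)}/b$ for $i\le\nu$, and $\mu_m=1-\sum_{i\le\nu}\mu_i>0$. Let $\iota:\mathbb R^\nu\to\mu^\perp$ be a linear isomorphism. For $z\in\mathbb R^n$ and $w\in\mathbb R^{n-\nu}$, set

$$a(z):=\sum_{l=1}^n2^{l-1}\psi(z_l),\qquad H(w):=T+\frac1b\sum_{l=1}^{n-\nu}2^{\nu n+l-1}\psi(w_l).$$

Apply Lemma 5.2 to the following maps:

- $F^*(p,w)=\iota(p)+H(w)e$;
- the constant map $F^0=(-1,\dots,-1,0)$;
- for $1\le i\le\nu$, the map $F^i$ with $i$th component $a(z)$, last component $0$, and all other components $-1$.

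Choose $Q$ so large that its interior contains $[0,1]^n$ and all points $(p,w)$ with $w\in[0,1]^{n-\nu}$ and $\iota(p)=y-\langle\mu,y\rangle e$ for some $y\in a(E^n)^\nu\times\{0\}$. Then choose $T>1$ so large that $F^*\ge0$ on $2Q$. In particular, $f_m\ge0$ on $\mathscr X$.

**Step 2.** *A dense set of candidate tolerances.*

Take $z^1,\dots,z^\nu\in E^n$ and $w^0\in E^{n-\nu}$, all of whose coordinates are right endpoints of gaps. Put

$$y=(a(z^1),\dots,a(z^\nu),0),\qquad\varepsilon=H(w^0)-\langle\mu,y\rangle.$$

By Lemma 5.1(c) and (d), these numbers $\varepsilon$ are dense in an interval of positive numbers of length $1/b$. Since stability is an open condition, it suffices to show that each of them is unstable.

There is a point $x^0=(p^0,w^0)$ in the interior of $Q_*$ with $f(x^0)-\varepsilon e=y$.

**Step 3.** *Creating an isolated solution.*

Regard $z^i$ as a point of $Q_i$. It has a neighborhood on which $f_i\ge y_i$. Choose a smooth bump function $\zeta_i\ge0$ supported in this neighborhood and in $Q_i$, with $\zeta_i(z^i)=1$. For $\eta>0$, obtain $f'$ from $f$ by replacing $f_m$ with $f_m-\eta\sum_i\zeta_i$.

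If $f'_m(z)<0$, then $z$ lies in the support of some $\zeta_i$, where $f_i'(z)\ge y_i$. Hence no value of $f'$ is strictly below $y$ in all components, and $x^0\in\operatorname{WEff}(f',\varepsilon)$.

Now let $x=(p,w)\in\operatorname{WEff}(f',\varepsilon)$ be close to $x^0$, and put $y'=f(x)-\varepsilon e$. Then $y'_l>-1$ for $l\le\nu$, and $y'_m>-\eta$. Comparison with $f'(z^i)$ forces $y'_i\le y_i$ for $i\le\nu$. Comparison with $F^0$ forces $y'_m\le0$. Therefore

$$H(w)-\varepsilon=\langle\mu,y'\rangle\le\langle\mu,y\rangle=H(w^0)-\varepsilon.$$

As $w^0$ is a strict local minimizer of $H$, we get $w=w^0$ and equality holds. Since all $\mu_l>0$, it follows that $y'=y$ and $p=p^0$.

Thus $x^0$ is isolated for every $\eta>0$, and Lemma 5.3 completes the proof. □

The next result concerns a fixed problem and involves no perturbation.

**Theorem 5.2.** *Let $n\ge2$ and $h\ge1$, and let $v_1,\dots,v_h$ be positive integers with $q:=\sum_jv_j\le n$ and $q+h\le m$. Put*

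$$k=n+\sum_jv_j(n-v_j),$$

*and let $s\in(k-1,k)$. On every compact $n$-manifold with corners $\mathscr X$, there is $f\in C^s(\mathscr X,\mathbb R^m)$ such that $\operatorname{Eff}(f,\varepsilon)$ and $\operatorname{WEff}(f,\varepsilon)$ have infinitely many components for every $\varepsilon$ in a nondegenerate interval.*

*In particular, one can take $k=\kappa$ if $m=2$ or $m\ge2n$, and $k=mn-(m-1)^2$ if $2\le m\le n+1$.*

*Proof.* The particular cases correspond to $v_j=1$ with $h=\nu$, and to $v_1=m-1$ with $h=1$. For the general statement we may assume $m=q+h$.

**Step 1.** *Construction of $f$.*

Partition $\{1,\dots,q\}$ into blocks of sizes $v_1,\dots,v_h$, and let $J(i)$ be the block containing $i$. Define $\iota:\mathbb R^q\to\mathbb R^m$ by assigning to each block $J$ the components $p_l$, $l\in J$, and the component $-\sum_{l\in J}p_l$.

Put $n_i=n-|J(i)|+1$ and $c_i=n_1+\dots+n_{i-1}$. Then $1\le n_i\le k-1$ and $c_{q+1}+n-q=k$. For $u\in\mathbb R^{n_i}$, let

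$$a_i(u):=\sum_l2^{l-1}\chi(u_l),\qquad\pi_i(u):=\sum_l2^{l-1}\beta(u_l),\qquad K_i:=a_i(E^{n_i}).$$

The set $K_i\subset[0,1]$ consists of the numbers with a base-$b$ expansion whose digits are less than $2^{n_i}$. By Lemma 5.1(a), $\operatorname{dist}(a_i(u),K_i)\le\pi_i(u)$.

Let $F^i$ be the following map of the $n$ variables $u$ and $p'_l$, $l\in J(i)\setminus\{i\}$. Its components in the block $J(i)$ are those of $\iota(p')+\pi_i(u)e$, where $p'_i=a_i(u)$. Its other components equal $-n$.

For $(p,w)\in\mathbb R^q\times\mathbb R^{n-q}$, set

$$A(p,w):=\sum_{i=1}^q2^{c_i}p_i+\sum_{l=1}^{n-q}2^{c_{q+1}+l-1}\chi(w_l),$$

$$H:=T+\tau A+2b\sum_l\beta(w_l),\qquad F^*:=\iota(p)+He.$$

Here $0<\tau<1/(8nb^2)$, and $T>0$ is so large that $H\ge1$ on $[-2,2]^n$. Apply Lemma 5.2 to $F^*,F^1,\dots,F^q$ with $Q=[-1,1]^n$.

**Step 2.** *With $\delta(p)=\min_i\operatorname{dist}(p_i,K_i)$, we have*

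$$H-\delta\le g\le H-\delta/n\quad\text{on }[0,1]^n\subset Q_*. \tag{5.1}$$

For $x=(p,w)\in[0,1]^n$,

$$\min_l\big(f_l(x)-F^i_l(z)\big)=H(x)-\pi_i(u)-\gamma,$$

where $\gamma$ is the largest component of $\iota(p'-p)$ in the block $J(i)$. These components sum to zero, so $\gamma\ge|a_i(u)-p_i|/n$. Hence $\pi_i(u)+\gamma\ge\operatorname{dist}(p_i,K_i)/n$.

Similarly, for $z\in2Q$,

$$\min_l\big(f_l(x)-F^*_l(z)\big)\le H(x)-H(z)\le H(x)-1.$$

As $\delta\le1$, the upper bound in (5.1) follows.

For the lower bound, choose $u\in E^{n_i}$ with $a_i(u)$ nearest to $p_i$, and take $p'_l=p_l$ for $l\ne i$. Then $\pi_i(u)+\gamma=\operatorname{dist}(p_i,K_i)$.

**Step 3.** *A separate component at every small scale.*

Fix $t\in(0,1)$ and put $\varepsilon=T+\tau t$. For large $j$, let $t_j<1$ be the multiple of $b^{-j}$ in $(t,t+b^{-j}]$. Splitting each base-$b$ digit of $t_j$ into groups of binary digits gives $t_j=A(\sigma,w^0)$. Here $\sigma_i\in K_i$ has at most $j$ digits, and $w^0_l$ is the left endpoint of an interval $U_l$ of generation $j$ in the construction of $E$.

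The interval

$$P_i:=\Big[\sigma_i+\frac{2^{n_i}-1}{b-1}\,b^{-j-1},\ \sigma_i+b^{-j-1}\Big]$$

is the closure of a gap of $K_i$, and its length is between $b^{-j-1}/2$ and $b^{-j-1}$. Let $W_l\subset U_l$ be the closed interval between the midpoints of two gaps in $U_l$, of generations $j+1$ and $j+2$. It contains a point of $E$.

On the box $B_j=\prod_iP_i\times\prod_lW_l$, we have

$$t<A\le t+2b^{1-j},\qquad\delta\le b^{-j-1}/2.$$

At a boundary point of $B_j$, either $\delta=0$, or $2b\,\beta(w_l)\ge b^{-j-1}/2$ for some $l$ by Lemma 5.1(b). In both cases (5.1) gives $g\ge T+\tau A>\varepsilon$.

On the other hand, take each $p_i$ at the midpoint of $P_i$ and each $w_l$ in $W_l\cap E$. Then

$$g\le\varepsilon+2\tau b^{1-j}-\frac{b^{-j-1}}{4n}<\varepsilon.$$

By (3.1), $B_j$ cuts out a nonempty, relatively open and closed subset of each of the two solution sets. These subsets are disjoint for different $j$, because the corresponding gaps of $K_1$ have different lengths. □

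Finally, we show that polyhedrality in Remark 2.1 cannot simply be dropped.

**Example 5.1.** Let $n\ge3$, and take $k=n$ in Lemma 5.1. The function $h(x)=1+\sum_l2^{l-1}\psi(x_l)$ is positive and $C^2$, and its strict local minimum values on $[0,1]^n$ include a dense subset of $[1,2]$. Put $Q=[-2,2]^n$. For large $R$ and all $x\in2Q$,

$$h(x)=\min_{u\in2Q}\big\{h(u)+dh(u)(x-u)+R|x-u|^2\big\}=\min_{u\in2Q}\langle\lambda(u),F(x)\rangle,$$

where $F(x)=(1,x,R|x|^2)$ and $\lambda(u)$ has last coordinate $1$.

Order $\mathbb R^{n+2}$ by the closed convex cone

$$\mathscr C=\{y:\langle\lambda(u),y\rangle\ge0\text{ for all }u\in2Q\},$$

with interior direction $e=(0,\dots,0,1)$. Factoring out the lineality space, if there is one, makes the cone pointed. Glue $F$ and the zero map to the constant $e$ by cutoff functions, as in Lemma 5.2. This gives a $C^\infty$ map $f$ with $0\in f(\mathscr X)\subset\mathscr C$.

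The $\varepsilon$-weakly efficient sets for this order are the sublevel sets of $\min_u\langle\lambda(u),f(\cdot)\rangle$, which equals $h$ on a copy of $Q$. By the proof of Lemma 5.3 and the openness of stability, every tolerance in $[1,2]$ is unstable.

**Remark 5.1.** For $n\ge2$, Corollary 4.1 and Theorem 5.1 show that $\kappa$ is the exact smoothness threshold for stability at almost every tolerance, for every $m$. Theorem 5.2 shows that it is also the exact threshold for finiteness of the number of components when $m=2$ or $m\ge2n$. For $3\le m<2n$, we have not determined this second threshold. When $3\le m\le n+1$, our results place it between $mn-(m-1)^2$ and $mn-(m-1)$.

## References

[1] L.Q. Anh, N.T. Anh, P.T. Duoc, L.T.V. Khanh, P.T.A. Thu, Connectedness properties of efficient and minimal sets to vector optimization problems, Appl. Set-Valued Anal. Optim. 5 (2023), 121-135.

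[2] A.R. Warburton, Quasiconcave vector maximization: connectedness of the sets of Pareto-optimal and weak Pareto-optimal alternatives, J. Optim. Theory Appl. 40 (1983), 537-557.

[3] J. Benoist, Connectedness of the efficient set for strictly quasiconcave sets, J. Optim. Theory Appl. 96 (1998), 627-654.

[4] X.H. Gong, Connectedness of the efficient solution set of a convex vector optimization in normed spaces, Nonlinear Anal. 23 (1994), 1105-1114.

[5] N. Hamada, K. Hayano, S. Ichiki, Y. Kabata, H. Teramoto, Topology of Pareto sets of strongly convex problems, SIAM J. Optim. 30 (2020), 2659-2686.

[6] V.T. Hieu, A connectedness result for convex polynomial multi-objective optimization without boundedness, arXiv:2610.01029, 2026.

[7] V. Thoma, Z. Shen, N. He, On the connectedness of sublevel sets in invex optimization, arXiv:2604.12045, 2026.

[8] A.P. Morse, The behavior of a function on its critical set, Ann. of Math. 40 (1939), 62-70.

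[9] H. Whitney, A function not constant on a connected set of critical points, Duke Math. J. 1 (1935), 514-517.

[10] R.M. Hardt, Semi-algebraic local-triviality in semi-algebraic mappings, Amer. J. Math. 102 (1980), 291-302.

[11] S. Ferry, When ε-boundaries are manifolds, Fund. Math. 90 (1976), 199-210.

[12] J. Itoh, M. Tanaka, A Sard theorem for the distance function, Math. Ann. 320 (2001), 1-10.

[13] L. Rifford, A Morse-Sard theorem for the distance function on Riemannian manifolds, Manuscripta Math. 113 (2004), 251-265.

[14] L. Barbet, M. Dambrine, A. Daniilidis, L. Rifford, Sard theorems for Lipschitz functions and applications in optimization, Israel J. Math. 212 (2016), 757-790.

[15] J. Guddat, H.Th. Jongen, J. Rückmann, On stability and stationary points in nonlinear optimization, J. Austral. Math. Soc. Ser. B 28 (1986), 36-56.

[16] H. Federer, Geometric Measure Theory, Springer, Berlin, 1969.

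[17] L. Zajíček, On the differentiation of convex functions in finite and infinite dimensional spaces, Czechoslovak Math. J. 29 (1979), 340-348.

[18] H. Tanabe, E.H. Fukuda, N. Yamashita, New merit functions for multiobjective optimization and their properties, Optimization 73 (2024), 3821-3858.

[19] J. Gauvin, F. Dubeau, Differential properties of the marginal function in mathematical programming, Math. Programming Stud. 19 (1982), 101-119.

[20] E.L. Grinberg, On the smoothness hypothesis in Sard's theorem, Amer. Math. Monthly 92 (1985), 733-734.
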